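# Transitive tournaments in overlap graphs: a threshold at string length $3k/2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the graph model of the Minimum $k$-Contig Problem, an arc joins two strings that overlap in at least $k$ characters. We determine how large an induced transitive tournament can be when all strings have length at most $L$. For $k<L\le 3k/2$ the maximum is exactly $4(L-k)-1$. For $L>3k/2$ it has order $(L-k)+(2L-3k)^2$. Hence, for $n\ge 36k$, the least length that realizes the transitive tournament on $n$ nodes is $3k/2+\Theta(\sqrt n)$. The change at $3k/2$ depends on Steiner nodes: if no string is a substring of another, the maximum stays below $4(L-k+1)$ up to $L=2k$.

**Key words:** *Overlap Graph, Fragment Assembly, Readability, Combinatorics on Words.*

## 1 Introduction

Let $k$ be a positive integer and let $s,t$ be strings over a finite alphabet. An *overlap* from $s$ to $t$ is a string of length at least $k$ that is a suffix of $s$ and a prefix of $t$. It may be the whole of $s$ or of $t$. We write $s\to t$ when an overlap exists.

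The *overlap graph* of a collection $\mathcal C$ has a node for each string and an arc $(s,t)$ whenever $s\ne t$ and $s\to t$. A node whose string is a substring of another member of $\mathcal C$ is a *Steiner node*. Distinct strings $s_1,\dots,s_n$ form a *transitive tournament* if, for $i\neq j$, we have $s_i\to s_j$ exactly when $i<j$. We denote by $\tau(k,L)$ the largest size of a transitive tournament of strings of length at most $L$, over any alphabet.

Ferreira, de Souza and Wakabayashi [FSW02] use this graph to model DNA fragment assembly as a path covering problem, the Minimum $k$-Contig Problem. Their Lemma 3.1 realizes every bipartite digraph of maximum degree 3 without 2-cycles by strings of length at most 7, for $k=1$. They reach larger $k$ by stretching the strings. They also attribute their good computational results to the fact that most of their graphs are acyclic. We ask how far such a realization lemma can be extended to the densest acyclic graphs, and what the true cost of the parameter $k$ is.

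Earlier work concerns $k=1$. Braga and Meidanis [BM02] realize every digraph by strings of length exponential in its maximum degree. The least possible length is called *readability* in [CMMR16]. The closest result to ours is due to Chikhi et al. [CJK+18]. They show that the chain graph with $n$ nodes on each side, the bipartite form of the transitive tournament, has readability between $\Omega(\log n)$ and $O(\sqrt n)$. For general $k$ this gives a lower bound $k+\Omega(\log n)$, by treating substrings of length $k$ as characters, and an upper bound $O(k\sqrt n)$, by stretching.

We show that there are two regimes (Theorem 5.4):

$$
\tau(k,L)=\begin{cases}4(L-k)-1 & \text{if } k<L\le 3k/2,\\[2pt] \Theta\big((L-k)+(2L-3k)^2\big) & \text{if } L>3k/2.\end{cases}
$$

The implied constants are absolute. The least length needed for $n$ nodes is therefore exactly $k+\lceil (n+1)/4\rceil$ when $2\le n\le 2k$, and is $3k/2+\Theta(\sqrt n)$ when $n\ge 36k$. The same bounds hold for chain graphs. Three letters suffice for our constructions of these tournaments, so the results also hold over $\{\mathrm{A,C,G,T}\}$. In Section 6 we show that no such change occurs up to $L=2k$ if Steiner nodes are forbidden.

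**Example 1.1:** For $k=4$ and $L=6$, the strings

CCAAAA, CAAAA, CAAAAA, AAAA, AAAAAG, AAAAG, AAAAGG

form a transitive tournament in this order. By Theorem 5.4, no eight strings of length at most 6 do so.

## 2 Ladders and periods

Throughout, $L>k$ and

$$\delta=L-k,\qquad r=\delta+1,\qquad D=2L-3k=2\delta-k .$$

A *$k$-word* is a string of length $k$. A string of length at most $L$ contains at most $r$ different $k$-words.

A *ladder of height $n$* consists of strings $u_1,\dots,u_n,v_1,\dots,v_n$ of length at most $L$ such that $u_i\to v_j$ if and only if $i\le j$. Ladders are the labellings of chain graphs studied in [CJK+18], with minimum overlap $k$. Every string of length at least $k$ overlaps itself. So a transitive tournament on $n\ge2$ strings gives a ladder with $u_i=v_i=s_i$. We construct tournaments and prove upper bounds for ladders.

In a ladder, let $P_i$ be the prefix of length $k$ of $v_i$, and let $S_i$ be the suffix of length $k$ of $u_i$. Every $P_i$ occurs in $u_1$ and every $S_i$ occurs in $v_n$. Hence each of the two sequences takes at most $r$ values.

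An index $t\in\{1,\dots,n-1\}$ is *inner* if $P_t=P_j$ for some $j>t$ and $S_{t+1}=S_i$ for some $i\le t$.

**Lemma 2.1** *At most $2\delta$ of the indices $1,\dots,n-1$ are not inner.*

**Proof.** At most $r$ indices are the last occurrence of their value in $(P_i)$, and $n$ is one of them. At most $r$ indices are the first occurrence of their value in $(S_i)$, and $1$ is one of them. So each of the two conditions fails for at most $r-1$ indices $t$. □

A string has *period* $p$ if any two of its characters at distance $p$ are equal. Its smallest period is denoted by $\operatorname{per}(\cdot)$. We use the theorem of Fine and Wilf [FW65] and three immediate facts.

- **(F1)** (Fine and Wilf) A string of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.
- **(F2)** If $w$ has period $p$, and a substring of $w$ of length at least $p$ has a period $g$ dividing $p$, then $w$ has period $g$.
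- **(F3)** If two substrings of $w$ have period $p$ and share at least $p$ positions, then their union has period $p$.
- **(F4)** Two different occurrences of a string $x$ start at least $\operatorname{per}(x)$ positions apart.

## 3 Constructions

**Lemma 3.1** $\tau(k,L)\ge 4\delta-1$.

**Proof.** List the following three groups of strings in order:

1. $1^b0^k$ for $b=\delta,\dots,1$, followed by $10^a$ for $a=k+1,\dots,L-1$;
2. the single string $0^k$;
3. $0^a2$ for $a=L-1,\dots,k+1$, followed by $0^k2^b$ for $b=1,\dots,\delta$.

These are $4\delta-1$ strings of length at most $L$.

In the first group, $1^b0^a\to1^{b'}0^{a'}$ if and only if $b'\le b$ and $a\le a'$. In the third group, $0^a2^b\to0^{a'}2^{b'}$ if and only if $a'\le a$ and $b\le b'$. In both cases this is the order of the list.

The string $0^k$ is an overlap from each group to every later group. An overlap into the first group starts with $1$, and an overlap out of the third group ends with $2$. These letters occur in no other group, so no arc goes to an earlier group. □

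**Lemma 3.2** *If $D>0$, then $\tau(k,L)\ge\lfloor D/12\rfloor^2$.*

**Proof.** Let $K=\lfloor D/12\rfloor$ and assume $K\ge1$. We define $K^2$ binary strings $s_{ij}$ such that

$$s_{ij}\to s_{i'j'}\quad\text{if and only if}\quad i<i',\ \text{ or }\ i=i'\text{ and }j\ge j'. \tag{1}$$

Such strings form a transitive tournament.

*Case 1.* $L<3k$. Then $K<k/4$. Put $J=\lfloor k/2\rfloor$ and

$$s_{ij}=0^j\,1\,0^{i-1}\,1\,0^i,\qquad J\le j<J+K\le i<J+2K .$$

The length is at most $3J+5K\le 3k/2+D/2=L$. Consider a suffix of $s_{ij}$ that is a prefix of $s_{i'j'}$.

- If it contains no $1$, its length is at most $j'<k$, so it is not an overlap.
- If it contains one $1$, it is $0^{j'}10^i$. This string has length at least $2J+K+1\ge k$. It is always a suffix of $s_{ij}$, since $j'\le i-1$. It is a prefix of $s_{i'j'}$ exactly when $i<i'$.
- If it contains two $1$'s, it is $0^{j'}10^{i-1}10^i$. This is an overlap exactly when $i=i'$ and $j\ge j'$.

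*Case 2.* $L\ge3k$. Put

$$s_{ij}=0^j\,1^{i-1}\,0^K\,1^i,\qquad 1\le j\le K,\quad k<i\le k+K .$$

The length is at most $2k+4K\le k+2L/3\le L$. An overlap from $s_{ij}$ to $s_{i'j'}$ starts with $0$ and ends with $1$. It is therefore $0^{j'}1^i$ or $0^{j'}1^{i-1}0^K1^i$. The first is an overlap exactly when $i<i'$, and the second exactly when $i=i'$ and $j\ge j'$. □

In Case 1, the middle run of zeros serves as the right flank of one $1$ and as the left flank of the other. This sharing is what allows quadratic growth to start at $3k/2$.

## 4 A quadratic upper bound

We first prove a bound that is of the right order when $L/k$ is bounded away from $3/2$ from above. The proof colours strings, red for use as prefixes and blue for use as suffixes. Recursive partitions of this kind go back to Schützenberger [S65], and they describe the maximal non-overlapping codes [SMM23]. We choose one at random, with a suitable bias, and count disjoint events as Tuza [T87] does for pairs of sets.

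In this section, all prefixes and suffixes have length at least $k$, and $\|w\|=|w|-k+1$. We process the strings of length $k,k+1,\dots,L$ over the alphabet of the ladder, in order of length.

Call $w$ *left-open* if all its proper prefixes are red, and *right-open* if all its proper suffixes are blue. A string that is only left-open becomes red. A string that is only right-open becomes blue. A string that is neither stays uncoloured.

A string that is both is *contested*, and an independent coin makes it red or blue. Every $k$-word is contested, and its coin is fair. For a longer contested string $w$, let $y$ be its longest contested proper prefix and $z$ its longest contested proper suffix. Then $w$ becomes red with probability $\|y\|/(\|y\|+\|z\|)$, and blue otherwise.

**Lemma 4.1** *In this situation, $\|y\|+\|z\|\le\|w\|$.*

**Proof.** Otherwise $y$ and $z$ share a segment $x$ of $w$ of length at least $k$. As $y$ and $z$ are shorter than $w$, the segment $x$ is a proper suffix of $y$ and a proper prefix of $z$. Both $y$ and $z$ are contested, so $x$ is both blue and red, a contradiction. □

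**Lemma 4.2** *Every ladder has height at most $4r^2+1$.*

**Proof.** Fix $t<n$ and put $u=u_{t+1}$ and $v=v_t$, so that $u\not\to v$. For $k\le m\le L$, let $E_m$ be the event that all suffixes of $u$ of length at most $m$ are blue and all prefixes of $v$ of length at most $m$ are red.

Let $a_m$ be the value of $\|\cdot\|$ on the longest contested suffix of $u$ of length at most $m$. Define $b_m$ in the same way for the prefixes of $v$. Put $M_m=a_mb_m\mathbf 1_{E_m}$. Since $S_{t+1}\ne P_t$, we have $\mathbb E M_k=1/4$.

Condition on the colours up to length $m$, and suppose that $E_m$ holds. The prefix $w$ of $v$ of length $m+1$, if it exists, is left-open. If it is not contested, it becomes red and $b_{m+1}=b_m$. If it is contested, then $b_{m+1}=\|w\|$, and by Lemma 4.1 it becomes red with probability at least $b_m/b_{m+1}$.

The symmetric statement holds for the suffix of $u$ of length $m+1$. This suffix differs from $w$, because $u\not\to v$, so the two coins are independent. Thus $\mathbb E M_{m+1}\ge \mathbb E M_m$. Since $M_L\le r^2\mathbf 1_{E_L}$, we obtain $\Pr(E_L)\ge 1/(4r^2)$.

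For $t<t'$ there is an overlap from $u_{t+1}$ to $v_{t'}$. If the events $E_L$ for $t$ and for $t'$ both held, this overlap would be blue and red. So these $n-1$ events are disjoint, and $n-1\le4r^2$. □

## 5 Upper bounds for short strings

In Lemmas 5.1–5.3 we assume $L<2k$ and put $h=2k-L$. Then $k=h+\delta$ and $D=\delta-h$.

For a $k$-word $P$ and $1\le d\le k$, let $\omega_d$ be the infinite repetition of the last $d$ characters of $P$. Let

$$\Pi(P)=\{d : 1\le d\le\delta,\ \text{the last } h+d \text{ characters of } P \text{ have period } d\}.$$

The strings $\omega_d$ with $d\in\Pi(P)$ are the *rays* of $P$, and $\rho(P)$ is the number of different rays. The following consequence of (F1) will be used several times.

**(R)** *If $d\in\Pi(P)$, $q\le h$, and the last $d+q$ characters of $P$ have period $q$, then $\omega_d=\omega_q$.*

Indeed, these $d+q$ characters also have period $d$, and hence period $\gcd(d,q)$. In particular, all $d\in\Pi(P)$ with $d\le h$ give the same ray. Therefore

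$$\rho(P)\le 1+\max\{D,0\}. \tag{2}$$

For a string $u$, define

$$W(u)=\sum_{P}\rho(P)\left\lfloor\frac{\delta-1}{\operatorname{per}(P)}\right\rfloor ,$$

where the sum is over the different $k$-words of $u$. Let $W^*$ be the maximum of $W(u)$ over all strings of length at most $L$.

**Lemma 5.1** *Every ladder has height at most $2\delta+1+2W^*$.*

**Proof.** By Lemma 2.1, it suffices to show that at most $2W^*$ indices are inner.

Let $t$ be inner, and write $P=P_t$ and $S=S_{t+1}$. Choose $j(t)>t$ so that $v_{j(t)}$ has the longest possible common prefix with $v_t$. Choose $i(t)\le t$ so that $u_{i(t)}$ has the longest possible common suffix with $u_{t+1}$. Let $X$ be the shortest overlap from $u_{t+1}$ to $v_{j(t)}$, and let $Y$ be the shortest overlap from $u_{i(t)}$ to $v_t$.

Both $X$ and $Y$ start with $P$, end with $S$, and have length less than $2k$. If their lengths were equal, they would coincide, and we would have $u_{t+1}\to v_t$. So $|X|\ne|Y|$. We say that $t$ has *type I* if $|X|<|Y|$, and *type II* otherwise.

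Reversing all strings, reversing the order of the indices, and exchanging the $u$'s with the $v$'s gives another ladder. This operation exchanges the two types. It therefore suffices to show that at most $W(u_1)$ indices have type I. We do so in two steps.

*Step 1. Each index of type I determines a ray.*

Let $d=|Y|-|X|$, and write $X=PF$. Both strings end with $S$, and $d+|F|\le\delta<k$. Hence $Y=PZF$ for some $Z$ of length $d$.

Moreover, $P$ and $PZ$ have a common suffix of length $k-|F|\ge h+d$. If $H$ denotes the last $h$ characters of $P$, it follows that $P$ ends with $HZ$. The string $HZ$ begins and ends with $H$, so it has period $d$. Thus $d\in\Pi(P)$, and $\omega=ZZZ\cdots$ is a ray of $P$.

For a string $w$ starting with $P$, let $e(w)$ be the length of the longest common prefix of $w$ and $P\omega$. We say that $w$ *leaves* the ray if $e(w)<|w|$.

Since $u_{t+1}\not\to v_t$, the string $X$ is not a prefix of $Y$. So $F$ is not a prefix of $ZF$, and hence not a prefix of $\omega$. Consequently both $X$ and $Y$ leave the ray, and

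$$e(v_t)=e(Y)=e(X)+d,\qquad e(v_{j(t)})=e(X).$$

The longest common prefix of $v_t$ and $v_{j(t)}$ therefore has length $e(X)$. A later string $v_j$ with prefix $P$ and $e(v_j)>e(X)$ would have a longer common prefix with $v_t$, contrary to the choice of $j(t)$. Hence

$$e(v_j)<e(v_t)\quad\text{for every } j>t \text{ with } P_j=P. \tag{3}$$

*Step 2. Few indices share a prefix and a ray.*

Let $t_1<\dots<t_c$ be the indices of type I with a given $P$ and a given ray $\omega$. Put $t_{c+1}=j(t_c)$. By (3),

$$e(v_{t_1})>e(v_{t_2})>\dots>e(v_{t_{c+1}}).$$

Let $u=u_{i(t_1)}$. For $1\le m\le c+1$, let $Y_m$ be the shortest overlap from $u$ to $v_{t_m}$. By Step 1, $Y_1$ leaves the ray.

Suppose that some $Y_m$ with $m>1$ does not leave the ray. Then $|Y_m|\le e(v_{t_m})<e(v_{t_1})<|Y_1|$. So $Y_m$ is a prefix of $v_{t_1}$, and it is an overlap from $u$ to $v_{t_1}$ shorter than $Y_1$. This is impossible.

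Hence every $Y_m$ leaves the ray, and $e(Y_m)=e(v_{t_m})$. The strings $Y_m$ are thus $c+1$ different suffixes of $u$. Each starts with $P$ and has length between $k+1$ and $L$. By (F4), $c\cdot\operatorname{per}(P)\le\delta-1$.

Every $P_t$ is a $k$-word of $u_1$. Summing over the words $P$ and their rays gives the bound $W(u_1)$. □

**Lemma 5.2** *If $L\le3k/2$, then $W^*\le\delta-1$.*

**Proof.** Here $k\ge2\delta$, and $\rho(P)\le1$ by (2). Let $|u|\le L$, and let $\mathcal P$ be the set of $k$-words of $u$ whose smallest period is at most $\delta-1$. Only these words contribute to $W(u)$, so we may assume that $\mathcal P\neq\emptyset$. Let $p$ be the least of their periods. It suffices to prove $|\mathcal P|\le p$, since then $W(u)\le p\lfloor(\delta-1)/p\rfloor$.

Extend an occurrence of a member of $\mathcal P$ with period $p$ to a maximal substring $R$ of $u$ with period $p$. The string $R$ has at most $p$ different $k$-words. So we are done if all occurrences of members of $\mathcal P$ lie in $R$.

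Otherwise, by symmetry, assume that some member of $\mathcal P$ starts to the right of the last $k$-word of $R$. Let $Q$ be the first such occurrence, and let it start $o\ge1$ positions after that $k$-word.

If $o\le\delta+1-p$, then $Q$ shares with $R$ a segment of length

$$k-o\ \ge\ p+\delta-1\ \ge\ p+\operatorname{per}(Q).$$

By (F1) and (F2), $Q$ has period $\gcd(p,\operatorname{per}(Q))$, and hence period $p$. By (F3), this contradicts the maximality of $R$.

Thus $o>\delta+1-p$. There are at most $\delta+1$ starting positions of $k$-words in $u$, and we have found $\delta+1-p$ of them at which no member of $\mathcal P$ starts. Therefore $|\mathcal P|\le p$. □

**Lemma 5.3** *If $0<D\le h/4$, then $W^*\le\delta+4r+24D^2$.*

**Proof.** Let $|u|\le L$. We split the $k$-words $P$ of $u$ into three classes. Since $\delta\le5h/4$, we have $\lfloor(\delta-1)/\operatorname{per}(P)\rfloor\le2$ whenever $\operatorname{per}(P)>h/2$.

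*Class 1: $\operatorname{per}(P)\le h/2$.* By (R) with $q=\operatorname{per}(P)$, we have $\rho(P)\le1$. Every $k$-word of $u$ covers the $h$ positions $\delta+1,\dots,k$. Applying (F1) to this window, and then (F2), shows that all words of the class have the same smallest period $p$. Each of them is determined by the window and by its starting position modulo $p$. The class thus has at most $p$ words and contributes at most $\delta$.

*Class 2: $\operatorname{per}(P)>h/2$ and $\rho(P)\le2$.* This class contributes at most $4r$.

*Class 3: $\operatorname{per}(P)>h/2$ and $\rho(P)\ge3$.* All elements of $\Pi(P)$ up to $h$ give one ray, so there are $d,d'\in\Pi(P)$ with $h<d<d'\le\delta$. The suffix $H$ of $P$ of length $h$ occurs again $d$ and $d'$ positions to the left. By (F4), $q:=\operatorname{per}(H)\le d'-d<D$.

If the last $\delta+q$ characters of $P$ had period $q$, then (R) would give $\rho(P)=1$. Since $\delta+q<h+2D$, we conclude that

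$$\text{every suffix of } P \text{ with period } q \text{ is shorter than } h+2D. \tag{4}$$

Now let words $P,P'$ of this class end at positions $a<a'\le a+h/2$ of $u$. Let $H,H'$ be their suffixes of length $h$, with smallest periods $q,q'$. These suffixes share at least $h/2\ge2D>q+q'$ positions. By (F1) and (F2), $q=q'$. By (F3), the union of $H$ and $H'$ has period $q$. This union is a suffix of $P'$ of length $h+a'-a$, so (4) gives $a'-a<2D$.

All ending positions lie in $[k,L]$, which is covered by three intervals of length $h/2$. Each of these intervals contains at most $2D$ ending positions of words of the class. So the class has at most $6D$ words, and by (2) it contributes at most $6D\cdot2(1+D)\le24D^2$. □

**Theorem 5.4** *Let $L>k\ge1$.*

*(a) If $L\le3k/2$, then $\tau(k,L)=4(L-k)-1$.*

*(b) If $L>3k/2$, then*

$$\max\Big\{4(L-k)-1,\ \Big\lfloor\frac{2L-3k}{12}\Big\rfloor^2\Big\}\ \le\ \tau(k,L)\ \le\ 12(L-k+1)+100(2L-3k)^2 .$$

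*Both statements also hold for the largest height of a ladder.*

**Proof.** The lower bounds are Lemmas 3.1 and 3.2. Consider a ladder of height $n$.

In case (a), Lemmas 5.1 and 5.2 give $n\le2\delta+1+2(\delta-1)=4\delta-1$.

In case (b), let $h=2k-L$, which may now be non-positive. If $D\le h/4$, then $h>0$, and Lemmas 5.1 and 5.3 give

$$n\le4\delta+1+8r+48D^2\le12r+48D^2 .$$

Otherwise $\delta=h+D<5D$, so $r\le5D$. Lemma 4.2 then gives $n\le100D^2+1$. □

**Corollary 5.5** *Let $\lambda(k,n)$ be the least $L$ for which strings of length at most $L$ realize the transitive tournament on $n$ nodes.*

*(a) If $2\le n\le2k$, then $\lambda(k,n)=k+\lceil(n+1)/4\rceil$.*

*(b) If $n\ge36k$, then $3k/2+\sqrt n/30\le\lambda(k,n)\le\lceil3k/2\rceil+6\lceil\sqrt n\,\rceil$.*

*The same holds for ladders of height $n$.*

**Proof.** Strings of length at most $k$ give no ladder of height 2.

(a) Lemma 3.1 gives the upper bound. Every smaller length $L>k$ satisfies $\delta\le\lfloor n/4\rfloor\le k/2$, so Theorem 5.4(a) excludes it.

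(b) Lemma 3.2 gives the upper bound. For the lower bound, Theorem 5.4(a) forces $D\ge1$. Since $12r=6k+6D+12\le18k+6D^2$, Theorem 5.4(b) gives $n\le18k+106D^2$. Hence $D\ge\sqrt n/15$, and $L=3k/2+D/2$. □

**Remark.** For $k=1$, part (b) matches the upper bound of [CJK+18] for chain graphs. Theorem 5.4 also holds for the graph with reverse complements of [FSW02]. That graph omits only the arcs between complementary strings, so its tournaments are tournaments in our sense. Conversely, rename $0,1,2$ as A, C, G in Section 3. Every string then contains A and none contains T, so no two are complementary.

## 6 Instances without Steiner nodes

The strings of Lemma 3.2 with the same index $i$ are suffixes of one another. For $L\le2k$, containments cannot be avoided in tournaments of quadratic size.

**Theorem 6.1** *Let $k<L\le2k$. A transitive tournament of strings of length at most $L$, none of which is a substring of another, has at most $4(L-k)+3$ nodes.*

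**Proof.** Let $s_1,\dots,s_n$ be the tournament, regarded as a ladder. Call a string *periodic* if it has a period of at most $k$.

*Claim 1. At most $2r$ of the strings are not periodic.*

Suppose that $P_t=P_j$ for some $j>t$ and that $S_t=S_i$ for some $i<t$. This fails for at most $2r$ indices $t$, so it suffices to show that $s_t$ is periodic.

An overlap from $s_t$ to $s_j$ is a proper suffix of $s_t$, since $s_t$ is not a substring of $s_j$. So $P_t$ occurs again in $s_t$, at an offset $o$ with $1\le o\le\delta\le k$. The prefix of $s_t$ of length $k+o$ then has period $o$. Symmetrically, a suffix of $s_t$ of length $k+o'$ has period $o'$, for some $o'\ge1$.

This prefix and this suffix share $2k+o+o'-|s_t|\ge o+o'$ positions. By (F1), (F2) and (F3), $s_t$ has period $\gcd(o,o')\le k$.

*Claim 2. At most $2\delta+1$ of the strings are periodic.*

Let $w$ have smallest period $g\le k$. The $g$ rotations of its first $g$ characters are all different. Hence any two occurrences of a $k$-word in $w$ are a multiple of $g$ apart. Also, a shortest overlap from $w$ to another string has length less than $k+g$, since otherwise deleting its first $g$ characters would give a shorter one.

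It follows that the shortest overlaps from $w$ to two strings with the same first $k$ characters coincide, whenever both exist. Symmetrically, so do the shortest overlaps to $w$ from two strings with the same last $k$ characters.

Keep only the periodic strings and renumber them. For $a\le b$, let $X_{a,b}$ be the shortest overlap from $s_a$ to $s_b$. Suppose that an index $t$ is inner, with $P_j=P_t$ and $S_i=S_{t+1}$ for some $i\le t<j$. Then

$$X_{i,t}=X_{i,j}=X_{t+1,j}.$$

This string is a prefix of $s_t$ and a suffix of $s_{t+1}$, which is impossible. So no index is inner, and Lemma 2.1 proves the claim.

The two claims give $n\le2r+2\delta+1=4\delta+3$. □

At $L=2k$, for example, tournaments with Steiner nodes reach size $\lfloor k/12\rfloor^2$, while those without have size at most $4k+3$.

**Remark.** Over an unrestricted alphabet, quadratic growth without Steiner nodes does occur beyond $3k$. Take a transitive tournament $s_1,\dots,s_n$ of strings of length at most $\lfloor(L-1)/2\rfloor$. Replace $s_i$ by $s_i\,c_i\cdots c_i\,s_i$, of length exactly $L$, where $c_i$ is a new letter private to $i$. An overlap between two different new strings contains no private letter, so the graph is unchanged. By Lemma 3.2, one can reach $n=\Omega((L-3k)^2)$ for $L>3k$.

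## 7 Conclusions and future research

The largest transitive tournament in the model of [FSW02] is now known exactly for $L\le3k/2$, and within an absolute constant factor for all larger $L$. For $n\ge36k$, the minimum overlap adds $3k/2$ to the necessary string length, whereas stretching would multiply that length by about $k$.

We leave two questions open. The first is the constant in the quadratic regime, which we have not tried to optimize. The second is the position of the threshold without Steiner nodes, which includes the case of fragments of equal length. Section 6 places it between $2k$ and $3k$.

## References

[BM02] M.D.V. Braga and J. Meidanis, "An algorithm that builds a set of strings given its overlap graph", *LATIN 2002*, Lecture Notes in Computer Science 2286, 52–63 (2002).

[CJK+18] R. Chikhi, V. Jovičić, S. Kratsch, P. Medvedev, M. Milanič, S. Raskhodnikova and N. Varma, "Bipartite graphs of small readability", arXiv:1805.04765 (2018).

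[CMMR16] R. Chikhi, P. Medvedev, M. Milanič and S. Raskhodnikova, "On the readability of overlap digraphs", *Discrete Applied Mathematics* 205, 35–44 (2016).

[FSW02] C.E. Ferreira, C.C. de Souza and Y. Wakabayashi, "Rearrangement of DNA fragments: a branch-and-cut algorithm", *Discrete Applied Mathematics* 116, 161–177 (2002).

[FW65] N.J. Fine and H.S. Wilf, "Uniqueness theorems for periodic functions", *Proceedings of the American Mathematical Society* 16, 109–114 (1965).

[S65] M.P. Schützenberger, "On a factorisation of free monoids", *Proceedings of the American Mathematical Society* 16, 21–24 (1965).

[SMM23] L. Stanovnik, M. Moškon and M. Mraz, "In search of maximum non-overlapping codes", arXiv:2307.12593 (2023).

[T87] Zs. Tuza, "Inequalities for two set systems with prescribed intersections", *Graphs and Combinatorics* 3, 75–80 (1987).
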